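# A Sharp Parameter Threshold for Generic Stability of Semialgebraic Variational Relation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Luc obtain inner continuity of the solution map of a variational relation problem from an inner-openness hypothesis. For semialgebraic problems in $\mathbb R^n$ we determine how far this hypothesis can be weakened once a generic polynomial map of degree at most $e$ is added to the fixed-point constraint. We use a scale of conditions whose order $j=0$ is inner continuity, and whose order $j$ adds uniform local connectedness in dimensions below $j$. Suppose that, at the reference parameter, the constraint graph satisfies the condition of order $j<n$ and has local dimension at least $n+r$. Then the perturbed solution map is inner-continuous there if the number of parameters is at most $(j+1)\binom{r+e}{e}$. With one more parameter there is a problem for which every such perturbation fails. For $j\ge n$ no bound on the number of parameters is needed.

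**Key Words:** Variational relations, inner continuity, inner-openness, general position, semialgebraic maps.

Mathematics subject classification: 49J53, 14P10, 54C60

# 1 Introduction

In all that follows $n,p\geq 1$ are integers, $\Lambda\subseteq\mathbb R^p$ is a set of parameters, and $B,Y$ are nonempty subsets of Euclidean spaces. For each $\lambda\in\Lambda$ we are given nonempty-valued maps $S_1^\lambda:\mathbb R^n\rightrightarrows\mathbb R^n$, $S_2^\lambda:\mathbb R^n\rightrightarrows B$, $T^\lambda:\mathbb R^n\times B\rightrightarrows Y$ and a relation $R^\lambda(x,b,y)$. To a map $g:\mathbb R^n\to\mathbb R^n$ we attach the problem $(VR)_g^\lambda$:

Find $x\in\mathbb R^n$ such that

(i) $x\in S_1^\lambda(x)+g(x)$;

(ii) $R^\lambda(x,b,y)$ holds for all $b\in S_2^\lambda(x)$ and $y\in T^\lambda(x,b)$.

For $g=0$ this is the variational relation problem of Luc [11], whose stability was studied by Khanh and Luc [8]. Its solution set is the intersection of the sets defined by (i) and (ii), and intersections do not preserve inner continuity. The remedy of [8, Proposition 2.6 and Theorem 4.4] is to make one of the two factors *inner-open*: each of its points must have a neighborhood contained in all nearby values. This calculus is developed further in [1]. An older remedy combines convexity with an interiority condition [9, 15].

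For semialgebraic data one may hope that general position makes both remedies unnecessary. The genericity theorems we know of do not decide this. Daniilidis and Pang [3] prove continuity at generic parameters, which says nothing about a prescribed parameter. Ioffe's Sard theorem [7] controls the dependence of the solutions of a fixed inclusion on its right-hand side. The general position theorem of [12] concerns fixed sets. Inner convergence of graphs, taken alone, yields only approximate solutions of the nearby problems [14, Chapter 5].

We show that the answer depends on the number of parameters. Let the data be semialgebraic. Suppose that, at $\lambda_0$, the constraint graph $H^\lambda$ defined below is inner-continuous of order $j<n$ (Definition 2.1) and has local dimension at least $n+r$, where $0\le r\le n$. Thus $r$ bounds the expected dimension of the solution set from below. If

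$$p\le (j+1)\binom{r+e}{e},\tag{1}$$

then the solution map is inner-continuous at $\lambda_0$ for a generic polynomial map $g$ of degree at most $e$. Whenever (1) fails, there is a problem satisfying the same hypotheses that is unstable for *every* such $g$. For instance, two inner-continuous semialgebraic maps whose values meet in expected dimension $r<n$ have an inner-continuous intersection at $\lambda_0$, in general affine position, if $p\le r+1$. They need not if $p=r+2$.

Section 2 introduces the scale of continuity conditions and the basic example. Section 3 contains an approximation result for semialgebraic maps. In Section 4 we prove (1), bound the codimension of the set of exceptional perturbations, and show that both bounds are exact. Section 5 treats intersections and generalized equations.

We shall use the following notation.

- $\Sigma_g^\lambda$ is the solution set of $(VR)_g^\lambda$, and $\Gamma^\lambda$ is the set of points satisfying (ii).
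- $H^\lambda:=\{(x,u)\in\mathbb R^n\times\mathbb R^n: x\in\Gamma^\lambda,\ x-u\in S_1^\lambda(x)\}$ is the constraint graph.
- $\mathcal G_e$ is the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $e$, where $e\geq 0$.
- $\mathbb B(z,\varepsilon)$ is an open Euclidean ball, and $\dim\emptyset=-\infty$.

A property is *generic* if it holds outside a semialgebraic set of positive codimension. Our positive results use the problem only through the formula

$$\Sigma_g^\lambda=\{x:(x,g(x))\in H^\lambda\},\tag{2}$$

so they apply to any semialgebraic map $H:\Lambda\rightrightarrows\mathbb R^n\times\mathbb R^n$.

# 2 Inner continuity of higher order

Let $F:\Lambda\rightrightarrows\mathbb R^m$. As in [8], limits are taken over $\lambda\ne\lambda_0$, and the phrase "for $\lambda$ near $\lambda_0$" excludes $\lambda_0$ itself. The set $\operatorname{liminfo}_{\lambda\to\lambda_0}F(\lambda)$ consists of the points having a fixed neighborhood contained in $F(\lambda)$ for $\lambda$ near $\lambda_0$. The map is inner-open at $\lambda_0$ if this set contains $F(\lambda_0)$. It is inner-continuous there if $\liminf_{\lambda\to\lambda_0}F(\lambda)\supseteq F(\lambda_0)$.

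Put $F(\lambda;z,\varepsilon):=F(\lambda)\cap\mathbb B(z,\varepsilon)$. For sets $X\subseteq X'$ and an integer $j\ge0$, write $X\prec_jX'$ if $X$ is nonempty and every continuous map from a compact polyhedron of dimension at most $j-1$ into $X$ is homotopic in $X'$ to a constant. The last requirement is void for $j=0$. The relation persists when $X'$ is enlarged or $X$ is replaced by a nonempty subset.

**Definition 2.1** *The map $F$ is inner-continuous of order $j$ at $\lambda_0$ if for every $z\in F(\lambda_0)$ and $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ such that*
$$F(\lambda;z,\delta)\prec_jF(\lambda;z,\varepsilon)\quad\text{for }\lambda\text{ near }\lambda_0.$$
*We then also say that $F$ has order $j$ at $\lambda_0$.*

This is a one-sided, pointwise form of classical notions, namely Whyburn's regular convergence [16] and Michael's equi-$LC^{j-1}$ families [13].

**Proposition 2.2** *The following statements hold at $\lambda_0$.*

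(i) *Order $0$ is inner continuity, and order $j+1$ implies order $j$.*

(ii) *Inner-open maps and convex-valued inner-continuous maps have every order.*

(iii) *The product of two maps of order $j$ has order $j$.*

(iv) *If $F$ has order $j$ and $(\lambda,z)\mapsto(\lambda,h_\lambda(z))$ is a homeomorphism of $\Lambda\times\mathbb R^m$, then $\lambda\mapsto h_\lambda(F(\lambda))$ has order $j$.*

**Proof.** Statement (i) is immediate. In (ii), the set $F(\lambda;z,\delta)$ is nonempty and convex for small $\delta$ and $\lambda$ near $\lambda_0$. Balls may be replaced by arbitrary neighborhoods in Definition 2.1, and product neighborhoods give (iii).

For (iv), let $V$ be a neighborhood of $h_{\lambda_0}(z)$. Choose a neighborhood $V_1$ of $z$ with $h_\lambda(V_1)\subseteq V$, then a neighborhood $V_2$ of $z$ with $F(\lambda)\cap V_2\prec_jF(\lambda)\cap V_1$, and then a neighborhood $V'$ of $h_{\lambda_0}(z)$ with $V'\subseteq h_\lambda(V_2)$, all for $\lambda$ near $\lambda_0$. By inner continuity $h_\lambda(F(\lambda))$ meets $V'$ for $\lambda$ near $\lambda_0$, so $V'$ is as required. □

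We need a uniform version of the definition. Call radii $0<\varepsilon_0\le\dots\le\varepsilon_j$ *admissible at* $(\lambda,z)$ if
$$F(\lambda;z,\varepsilon_0)\ne\emptyset\quad\text{and}\quad F(\lambda;z,\varepsilon_{k-1})\prec_jF(\lambda;z,\varepsilon_k)\quad(1\le k\le j).$$

**Lemma 2.3** *Let $F$ have order $j$ at $\lambda_0$, let $Q\subseteq F(\lambda_0)$ be nonempty and compact, and let $\varepsilon>0$. There are radii with $\varepsilon_j=\varepsilon$ which, for $\lambda$ near $\lambda_0$, are admissible at all $(\lambda,z)$ with $\operatorname{dist}(z,Q)<\varepsilon_0/2$.*

**Proof.** Suppose $\varepsilon_k$ has been chosen, with $k\ge1$. Cover $Q$ by finitely many balls $\mathbb B(z_i,\delta_i/3)$, where $z_i\in Q$ and $\delta_i$ corresponds to $z_i$ and $\varepsilon_k/2$ in Definition 2.1. Put $\varepsilon_{k-1}=\min_i\delta_i/3$. If $\operatorname{dist}(z,Q)<\varepsilon_{k-1}$, then for some $i$
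$$\mathbb B(z,\varepsilon_{k-1})\subseteq\mathbb B(z_i,\delta_i),\qquad \mathbb B(z_i,\varepsilon_k/2)\subseteq\mathbb B(z,\varepsilon_k).$$
This gives the homotopy conditions. By inner continuity and compactness, all points of $Q$ are at distance less than $\varepsilon_0/2$ from $F(\lambda)$ for $\lambda$ near $\lambda_0$. This gives nonemptiness. □

The next map is the source of all our lower bounds. Let $\mathcal W$ be the space of polynomial maps $\mathbb R^r\to\mathbb R^{j+1}$ of degree at most $e$. Its dimension is $(j+1)\binom{r+e}{e}$. Fix a linear map $s\mapsto w_s$ of maximal rank from $\mathbb R^{p-1}$ to $\mathcal W$. For $\lambda=(t,s)\in\mathbb R\times\mathbb R^{p-1}$ set

$$D(\lambda):=\{(x,u)\in\mathbb R^r\times\mathbb R^{j+1}:\ |tu-w_s(x)|\ge t^2\}.\tag{3}$$

For $t=0$ this is the whole space. For $t\neq 0$ a tube of vertical radius $|t|$ about the graph of $w_s/t$ has been removed.

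**Lemma 2.4** *The map $D$ has a closed semialgebraic graph and has order $j$ at every point of $\mathbb R^p$. For $t\ne0$, the set $D(t,ts)$ does not meet the graph of $w_s$.*

**Proof.** Only the order needs proof. For $t\ne0$, the set $D(\lambda)$ is the image of the fixed locally contractible set $\mathbb R^r\times\{|u|\ge1\}$ under $(x,u)\mapsto(x,tu+w_s(x)/t)$. Hence Proposition 2.2(iv) applies at parameters with $t\neq0$.

Now let $\lambda_0=(0,s_0)$. Given $z$ and $\varepsilon$, put $\delta=\varepsilon/3$ and consider $\lambda=(t,s)$ with $|t|<\delta$. The case $t=0$ is trivial. Otherwise put $v=w_s/t$, so that $D(\lambda)=\{|u-v(x)|\ge|t|\}$. Every point is within $|t|$ of this set, so $D(\lambda;z,\delta)\ne\emptyset$.

Let $j\geq1$, and let $f:P\to D(\lambda;z,\delta)$ be continuous, where $P$ is a compact polyhedron of dimension at most $j-1$. Extend $f$ to a continuous map $(\xi,\upsilon)$ from the cone over $P$ into $\mathbb B(z,\delta)$, and put $h=\upsilon-v\circ\xi$. The compact set $X=\{|h|\le|t|\}$ has covering dimension at most $j$. A continuous map from a closed subset of such a space into a $j$-sphere extends to the whole space [6, Theorem VI.4]. Hence the restriction of $h$ to $\{|h|=|t|\}$ extends to a map $\tilde h$ from $X$ into the sphere of radius $|t|$ in $\mathbb R^{j+1}$.

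Put $\tilde h=h$ outside $X$. Then $\tilde h$ is continuous and equals $h$ on $P$, and we have $|\tilde h|\ge|t|$ and $|\tilde h-h|\le2|t|$. Thus $(\xi,v\circ\xi+\tilde h)$ extends $f$ over the cone, with values in $D(\lambda;z,\varepsilon)$. □

# 3 Approximation in semialgebraic families

We use the following standard facts about semialgebraic sets and maps (see [2, 4]).

(S1) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic map with nonempty values has a semialgebraic selection.

(S2) A set can be partitioned into finitely many cells that are $C^k$ submanifolds, for any given $k$. Each cell is mapped homeomorphically onto an open set by a coordinate projection. A compact set has a semialgebraic triangulation compatible with finitely many given subsets.

(S3) One has $\dim(\operatorname{cl}X\setminus X)\le\dim X-1$. If all fibers of a map $X\to X'$ have dimension at most $k$, then $\dim X\le\dim X'+k$. For any map $X\to X'$, the points whose fibers have dimension at least $k$ form a semialgebraic set of dimension at most $\dim X-k$.

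(S4) (Hardt's theorem.) For a continuous map $X\to X'$ there is a finite partition of $X'$ such that, over each piece, the map is semialgebraically homeomorphic to the projection of a product. The trivializations can be chosen to turn finitely many given subsets of $X$ into products as well.

If $F$ is semialgebraic, then so is the set of all $(\lambda,z,\delta,\varepsilon)$ with $0<\delta\le\varepsilon$ and $F(\lambda;z,\delta)\prec_jF(\lambda;z,\varepsilon)$. Indeed, the relation depends only on the homeomorphism type of the pair, which by (S4) is constant on the pieces of a finite partition. Consequently, admissibility of radii and having order $j$ at a point are semialgebraic conditions.

We begin with a topological lemma. For $O\subseteq Q\times X$ write $O(q)=\{y:(q,y)\in O\}$.

**Lemma 3.1** *Let $Q$ be a triangulated compact polyhedron of dimension at most $d$, and let $Z$ be the union of its simplices of dimension less than $d-j$. Let $X$ be a metric space and let $O_0\subseteq\dots\subseteq O_j$ be open in $Q\times X$. Assume that*

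(i) *$O_0(q)\ne\emptyset$ and $O_{k-1}(q)\prec_jO_k(q)$ for all $q\in Q$ and $1\le k\le j$;*

(ii) *for each open simplex $\tau$ there are $q_\tau\in\tau$ and a homeomorphism $O_j\cap(\tau\times X)\to\tau\times O_j(q_\tau)$ which preserves the first coordinate and carries $O_k\cap(\tau\times X)$ onto $\tau\times O_k(q_\tau)$ for every $k$.*

*Then there is a continuous map $\sigma:Q\setminus Z\to X$ with $\sigma(q)\in O_j(q)$ for all $q$.*

**Proof.** Let $Q_k$ be the union of the open simplices with dimensions between $d-j$ and $d-j+k$, so that $Q_j=Q\setminus Z$. We construct a continuous selection of $O_k$ on $Q_k$ by induction. Each simplex of $Q_0$ is open and closed in $Q_0$, and on it we take a selection of $O_0$ that is constant in the trivialization (ii).

Suppose $\sigma$ is defined on $Q_{k-1}$, and let $\tau$ be an open simplex of dimension $d-j+k$. If $\tau$ is a vertex, choose any value in $O_k(\tau)$. Otherwise put $\partial'\tau=\partial\tau\setminus Z\subseteq Q_{k-1}$. This set deformation retracts onto the subcomplex of the barycentric subdivision spanned by the barycenters of the open faces it contains. These faces have at most $k$ different dimensions, so the subcomplex has dimension at most $k-1\le j-1$.

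Write $[w,t]=(1-t)w+tb_\tau$, where $b_\tau$ is the barycenter of $\tau$. Since $O_{k-1}$ is open, a partition of unity gives a continuous function $\eta:\partial'\tau\to(0,1/2]$ such that
$$\sigma(w)\in O_{k-1}([w,t])\quad\text{for }0\le t\le\eta(w).$$
If $Z\ne\emptyset$, we also arrange that $\eta(w)\le\operatorname{dist}(w,Z)$. Then the collar
$$C=\{[w,t]:w\in\partial'\tau,\ 0<t\le\eta(w)\}$$
is closed in $\tau$ and homeomorphic to $\partial'\tau\times(0,1]$.

In the trivialization over $\tau$, the selection $[w,t]\mapsto\sigma(w)$ becomes a continuous map $f_0:C\to O_{k-1}(q_\tau)$. The collar has the homotopy type of a compact polyhedron of dimension at most $j-1$. By (i), there is therefore a homotopy $(f_\alpha)_{0\le\alpha\le1}$ in $O_k(q_\tau)$ from $f_0$ to a constant $y_*$. Define $f=y_*$ on $\tau\setminus C$, and on $C$ set
$$f([w,t])=f_\alpha([w,t])\quad\text{with }\alpha=\max\{0,\,2t/\eta(w)-1\}.$$
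This map is continuous on $\tau$. Transported back, it is a selection of $O_k$ over $\tau$ which equals $\sigma(w)$ at $[w,t]$ whenever $t\le\eta(w)/2$. Hence it extends $\sigma$ continuously to $\tau\cup\partial'\tau$. These sets, together with $Q_{k-1}$, form a finite closed cover of $Q_k$, which completes the induction. □

Now let $F:\Lambda\rightrightarrows\mathbb R^m$ be semialgebraic, with $\Lambda$ semialgebraic. By (S2) and (S4), we can partition $\Lambda$ into finitely many cells $\Omega$, each with a semialgebraic set $F_\Omega$ and a semialgebraic homeomorphism

$$\Omega\times F_\Omega\to\{(\mu,z):\mu\in\Omega,\ z\in F(\mu)\},\qquad(\mu,q)\mapsto(\mu,\theta_\mu(q)).\tag{4}$$

The next result says that, among sufficiently many points of $F(\mu)$ in general position, at least one has a neighborhood that can be moved continuously into the nearby values. Testing a family at several points and counting dimensions is an idea of Heintz and Schnorr [5]. The appearance of $p-1$ in place of $p$ is suggested by the theory of Hausdorff limits of definable families (see [10]).

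**Proposition 3.2** *Let $Q\subseteq F_\Omega$ be a nonempty compact semialgebraic set of dimension at most $d$, and let $N\ge1$. There is a semialgebraic set $E\subseteq\Omega\times Q^N$, empty if $d\le j$, such that*
$$\dim E\le p-1+N(d-j-1)\tag{5}$$
*and the following holds. Suppose that $F$ has order $j$ at $\mu\in\Omega$, that $(\mu,q_1,\dots,q_N)\in(\Omega\times Q^N)\setminus E$, and that $\lambda_\nu\to\mu$ in $\Lambda$. Then, after passing to a subsequence, there are an index $i$, a neighborhood $V$ of $q_i$ in $Q$, and continuous maps $\sigma_\nu:V\to F(\lambda_\nu)$ converging uniformly on $V$ to $\theta_\mu$.*

**Proof.** We first choose radii. Let $\pi$ be a coordinate projection mapping $\Omega$ homeomorphically onto an open set. Then $\rho=(\pi|_\Omega)^{-1}\circ\pi$ is a continuous semialgebraic retraction of the open set $\Omega'=\pi^{-1}(\pi(\Omega))$ onto $\Omega$.

Let $W$ be the set of $\lambda\in(\Lambda\cap\Omega')\setminus\Omega$ for which some radii are admissible at $(\lambda,z)$ simultaneously for all $z\in\theta_{\rho(\lambda)}(Q)$. Let $\beta(\lambda)$ be the infimum of $\varepsilon_j$ over such radii. By (S1) we can choose such radii $\varepsilon_k(\lambda)$ semialgebraically on $W$, with
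$$\varepsilon_j(\lambda)<\beta(\lambda)+|\lambda-\rho(\lambda)|.$$

Next we construct selections. Consider the semialgebraic sets
$$\mathcal O_k=\{(\lambda,q,y):\lambda\in W,\ q\in Q,\ y\in F(\lambda;\theta_{\rho(\lambda)}(q),\varepsilon_k(\lambda))\}.$$
By (S4) they are simultaneously trivial over the pieces of a finite partition of $W\times Q$. Apply (S4) again, to the projection $W\times Q\to W$ and these pieces. Triangulate each of the finitely many model fibers compatibly with the pieces, and transport the triangulations. For each $\lambda\in W$ we obtain a triangulation of $Q$ over whose open simplices the sets $\mathcal O_k$ are simultaneously trivial. The union $Z_\lambda$ of its simplices of dimension less than $d-j$ depends semialgebraically on $\lambda$. Lemma 3.1, with $X=F(\lambda)$, gives continuous maps

$$\sigma_\lambda:Q\setminus Z_\lambda\to F(\lambda),\qquad|\sigma_\lambda-\theta_{\rho(\lambda)}|<\varepsilon_j(\lambda).\tag{6}$$

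No regularity of $\sigma_\lambda$ in $\lambda$ will be needed. Put
$$\mathcal Z=\{(\lambda,q_1,\dots,q_N):\lambda\in W,\ q_1,\dots,q_N\in Z_\lambda\},\qquad E=(\operatorname{cl}\mathcal Z)\cap(\Omega\times Q^N).$$
The set $\mathcal Z$ is empty if $d\le j$, and otherwise has dimension at most $p+N(d-j-1)$. Since $W\cap\Omega=\emptyset$, we have $E\subseteq\operatorname{cl}\mathcal Z\setminus\mathcal Z$. Thus (5) follows from (S3).

It remains to verify the asserted property. If infinitely many $\lambda_\nu$ lie in $\Omega$, use the maps $\theta_{\lambda_\nu}$. Otherwise we may assume that none does. Since $\theta_{\rho(\lambda_\nu)}\to\theta_\mu$ uniformly on $Q$, Lemma 2.3 applied to $\theta_\mu(Q)$ shows that $\lambda_\nu\in W$ eventually and that $\beta(\lambda_\nu)\to0$. Hence $\varepsilon_j(\lambda_\nu)\to0$.

Some product neighborhood $U\times V_1\times\dots\times V_N$ of $(\mu,q_1,\dots,q_N)$ misses $\mathcal Z$. So for every large $\nu$ at least one $V_i$ misses $Z_{\lambda_\nu}$. Pass to a subsequence on which $i$ is constant, and use (6). □

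We shall use Brouwer's theorem in the following form. If a continuous map from a closed ball of radius $\kappa$ in $\mathbb R^m$ to $\mathbb R^m$ moves no point by more than $\kappa/2$, then its image contains the concentric ball of radius $\kappa/2$. It implies that, for open values, our scale ends at inner-openness.

**Corollary 3.3** *Let $F:\Lambda\rightrightarrows\mathbb R^m$ be semialgebraic, with $F(\lambda_0)$ open. Then $F$ has order $m$ at $\lambda_0$ if and only if it is inner-open there.*

**Proof.** One direction is Proposition 2.2(ii). For the other, suppose that $\lambda_\nu\to\lambda_0$ and $z_\nu\to z\in F(\lambda_0)$, with $z_\nu\notin F(\lambda_\nu)$. Apply Proposition 3.2 with $d=j=m$ and $N=1$, taking for $\theta_{\lambda_0}(Q)$ a small closed ball about $z$. Along a subsequence, the identity on a fixed ball about $z$ is a uniform limit of continuous maps into $F(\lambda_\nu)$. By Brouwer's theorem $z_\nu\in F(\lambda_\nu)$ for large $\nu$ in that subsequence, a contradiction. □

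# 4 Stability

We first record conditions on the data under which the constraint graph has a given order.

**Proposition 4.1** (i) *The map $H$ has order $0$ at $\lambda_0$ if $\Gamma$ is inner-continuous there and*
$$\liminf_{\lambda\to\lambda_0,\ x'\to x}S_1^\lambda(x')\supseteq S_1^{\lambda_0}(x)\quad\text{for all }x\in\Gamma^{\lambda_0}.\tag{7}$$

(ii) *Let $S_1^\lambda(x)=f(\lambda,x)+G(\lambda)$, with $f$ single-valued and continuous. If $\Gamma$ and $G$ have order $j$ at $\lambda_0$, then so does $H$.*

**Proof.** For (i), given $(x,u)\in H^{\lambda_0}$, approximate $x$ by points $x_\nu\in\Gamma^{\lambda_\nu}$, and then approximate $x-u$ by points of $S_1^{\lambda_\nu}(x_\nu)$. For (ii), note that $H^\lambda$ is the image of $\Gamma^\lambda\times G(\lambda)$ under $(x,y)\mapsto(x,x-f(\lambda,x)-y)$, and use Proposition 2.2. □

Inclusion (7) is the one in hypothesis (ii) of [8, Theorem 4.4], with the ordinary inferior limit in place of the open one.

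Put $\Delta_g(x,u)=u-g(x)$. We call $x\in\Sigma_g^\mu$ a *regular solution of dimension $r$* if, near $(x,g(x))$, the set $H^\mu$ is a $C^1$ submanifold of dimension $n+r$ on which $\Delta_g$ is a submersion. Near $x$, the set $\Sigma_g^\mu$ is then an $r$-dimensional manifold consisting of such solutions. Regularity involves only the problem at $\mu$, and places no restriction on nearby problems.

From now on $\Lambda$ and $H$ are semialgebraic. By (S1), this holds when all the data are semialgebraic jointly with $\lambda$.

**Lemma 4.2** *Let $g\in\mathcal G_e$ and let $x\in\Sigma_g^\mu$ be regular. There is a continuous semialgebraic map $\psi$ from a closed ball about $0\in\mathbb R^n$ into $H^\mu$ with $\psi(0)=(x,g(x))$ and $\Delta_g\circ\psi=\mathrm{id}$. If, on some ball about $0$, $\psi$ is the uniform limit of continuous maps $\psi_\nu$ into $H^{\lambda_\nu}$, then $\operatorname{dist}(x,\Sigma_g^{\lambda_\nu})\to0$.*

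**Proof.** Complete $\Delta_g$ by coordinate functions to a semialgebraic chart of $H^\mu$ at $(x,g(x))$. Inverting the chart and fixing the additional coordinates gives $\psi$.

Let $\kappa>0$ be small. The maps $\Delta_g\circ\psi_\nu$ converge uniformly to the identity on $\{|v|\le\kappa\}$. By Brouwer's theorem they vanish at some $v_\nu$ in this ball for large $\nu$. Then $\psi_\nu(v_\nu)=(x_\nu,g(x_\nu))$ with $x_\nu\in\Sigma_g^{\lambda_\nu}$, and
$$\limsup_\nu|x_\nu-x|\le\max_{|v|\le\kappa}|\psi(v)-\psi(0)|.$$
Let $\kappa\to0$. □

The next theorem covers all parameters at once. Let $\mathcal E_{j,r}$ be the set of $g\in\mathcal G_e$ for which there are a parameter $\mu$ at which $H$ has order $j$, and a regular solution $x\in\Sigma_g^\mu$ of dimension $r$, such that $x\notin\liminf_{\lambda\to\mu}\Sigma_g^\lambda$.

**Theorem 4.3** *Let $H$ be semialgebraic, and let $j,e\geq0$ and $0\le r\le n$. The set $\mathcal E_{j,r}$ is semialgebraic, and its codimension in $\mathcal G_e$ is at least*
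$$(j+1)\binom{r+e}{e}-p+1.$$
*If $j\ge n$, it is empty.*

**Proof.** A set is a $C^1$ submanifold near a point exactly when it is locally a $C^1$ graph over a coordinate subspace. So regularity is a first-order condition, and $\mathcal E_{j,r}$ is semialgebraic by (S1).

Fix cells and trivializations (4) for $H$. Let $g\in\mathcal E_{j,r}$, with corresponding parameter $\mu\in\Omega$ and solution $\bar x$. There are an open ball $U$ about $\bar x$ and a sequence $\lambda_\nu\to\mu$ such that

$$\Sigma_g^{\lambda_\nu}\cap U=\emptyset\quad\text{for all }\nu.\tag{8}$$

Suppose first that $j\ge n$. Take $\psi$ from Lemma 4.2 at $\bar x$, and let $Q$ be the image of $\theta_\mu^{-1}\circ\psi$. Apply Proposition 3.2 with $d=n$ and $N=1$ at the point $\theta_\mu^{-1}(\psi(0))$. Here $E=\emptyset$, and the maps $\sigma_\nu\circ\theta_\mu^{-1}\circ\psi$ converge uniformly to $\psi$ near $0$. Lemma 4.2 then contradicts (8). Hence $\mathcal E_{j,r}=\emptyset$.

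Now let $j<n$, and put $N=\binom{r+e}{e}$ and $d=n+r$. For $x\in\Sigma_g^\mu$ write $q(x)=\theta_\mu^{-1}(x,g(x))$. Near $q(\bar x)$ the set $H_\Omega$ is a topological $d$-manifold. We can therefore intersect $H_\Omega$ with a closed ball of rational center and radius to obtain a compact neighborhood $Q$ of $q(\bar x)$ in $H_\Omega$, of dimension $d$. There are only countably many such pairs $(\Omega,Q)$. For each of them fix a set $E$ as in Proposition 3.2.

Let $M\subseteq U$ be the intersection of $\Sigma_g^\mu$ with a small open ball about $\bar x$. We choose it so that it consists of regular solutions of dimension $r$, and so that $q(M)$ lies in the interior of $Q$ relative to $H_\Omega$. We claim that

$$(\mu,q(x_1),\dots,q(x_N))\in E\quad\text{for all }x_1,\dots,x_N\in M.\tag{9}$$

Otherwise Proposition 3.2 gives maps $\sigma_\nu$ on a neighborhood of some $q(x_i)$. Take $\psi$ from Lemma 4.2 at $x_i$ and consider $\sigma_\nu\circ\theta_\mu^{-1}\circ\psi$. The lemma yields $\operatorname{dist}(x_i,\Sigma_g^{\lambda_\nu})\to0$ along a subsequence, contrary to (8).

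Call $x_1,\dots,x_N$ *independent* if evaluation at these points gives linearly independent functionals on the scalar polynomials of degree at most $e$. Some $r$ coordinates map $M$ onto a set with nonempty interior in $\mathbb R^r$. The $N$ monomials of degree at most $e$ in these coordinates are linearly independent on $M$. Hence the independent tuples form a nonempty open subset of $M^N$, which has dimension $Nr$.

Let $I$ be the semialgebraic set of all $(g',\mu',q_1,\dots,q_N)\in\mathcal G_e\times E$ such that, writing $\theta_{\mu'}(q_i)=(x_i,u_i)$, the points $x_i$ are independent and $g'(x_i)=u_i$ for all $i$. This set depends only on $(\Omega,Q)$. Every nonempty fiber of $I\to E$ is an affine subspace of $\mathcal G_e$ of codimension $nN$. By (5),
$$\dim I\le p-1+N(n+r-j-1)+\dim\mathcal G_e-nN.$$
By (9), the fiber of $I\to\mathcal G_e$ over $g$ has dimension at least $Nr$. By (S3), $g$ therefore lies in a semialgebraic set that depends only on $(\Omega,Q)$ and has dimension at most
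$$\dim I-Nr\le\dim\mathcal G_e+p-1-(j+1)N.$$
Countably many such sets cover the semialgebraic set $\mathcal E_{j,r}$. Baire's theorem, applied on a cell of maximal dimension, shows that $\mathcal E_{j,r}$ obeys the same bound. □

At a prescribed parameter the restriction to regular solutions can be removed.

**Theorem 4.4** *Let $H$ be semialgebraic and let $0\le r\le n$. Assume that*

(i) *$H$ is inner-continuous of order $j$ at $\lambda_0$;*

(ii) *either $r=0$, or $H^{\lambda_0}$ has local dimension at least $n+r$ at each of its points;*

(iii) *either $p\le(j+1)\binom{r+e}{e}$, or $j\ge n$.*

*Then $\lambda\mapsto\Sigma_g^\lambda$ is inner-continuous at $\lambda_0$ for generic $g\in\mathcal G_e$.*

**Proof.** By (ii), every regular solution at $\lambda_0$ has dimension at least $r$. By (iii) and Theorem 4.3, the semialgebraic set $\mathcal E=\bigcup_{r\le r'\le n}\mathcal E_{j,r'}$ has positive codimension. Inferior limits are closed. So $\Sigma_g$ is inner-continuous at $\lambda_0$ whenever $g\notin\mathcal E$ and the regular solutions are dense in $\Sigma_g^{\lambda_0}$.

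Partition $H^{\lambda_0}$ into finitely many $C^{n+1}$ cells, and let $H^\circ$ be the union of their interiors relative to $H^{\lambda_0}$. Cells are locally closed, so their relative boundaries are nowhere dense. Thus $H^\circ$ is open and dense in $H^{\lambda_0}$.

Fix $g$ and let $\Delta$ be the restriction of $\Delta_g$ to $H^{\lambda_0}$. For a constant $v\in\mathbb R^n$, the map $(x,u)\mapsto x$ is a homeomorphism of $\Delta^{-1}(v)$ onto $\Sigma_{g+v}^{\lambda_0}$. By (S4), almost every $v$ has an open neighborhood $V$ over which $\Delta$ is trivial, compatibly with $H^\circ$. Since $H^\circ\cap\Delta^{-1}(V)$ is dense in $\Delta^{-1}(V)$, the product structure shows that $H^\circ\cap\Delta^{-1}(v)$ is dense in $\Delta^{-1}(v)$. By Sard's theorem, almost every $v$ is also a regular value of $\Delta|_{H^\circ}$. Hence the regular solutions are dense in $\Sigma_{g+v}^{\lambda_0}$ for almost every $v$.

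The maps $g\notin\mathcal E$ for which inner continuity fails at $\lambda_0$ form a semialgebraic set. We have shown that it meets each coset of the constants in a null set. By Fubini's theorem it is null, so it has positive codimension. □

We now show that both theorems are exact.

**Theorem 4.5** *Let $p\ge1$, $e\ge0$, $0\le r\le n$ and $0\le j<n$. There is a semialgebraic variational relation problem with $\Lambda=\mathbb R^p$ having the following properties.*

(i) *The maps $S_2,T$ are constant singletons. The relation is closed and independent of $\lambda$, and $\Gamma^\lambda$ is a fixed $r$-dimensional subspace $L$.*

(ii) *The map $(\lambda,x)\mapsto S_1^\lambda(x)$ has a closed graph and is inner-continuous. The map $H$ has order $j$ at every parameter, and $H^0=L\times\mathbb R^n$.*

(iii) *For every $g\in\mathcal G_e$, the set $\Sigma_g^0=L$ consists of regular solutions of dimension $r$.*

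(iv) *The set $\Sigma_g^\lambda$ is empty for parameters arbitrarily close to $0$ whenever $g$ belongs to a certain linear subspace of $\mathcal G_e$ of codimension*
$$\max\Big\{0,\ (j+1)\binom{r+e}{e}-p+1\Big\}.$$

*In particular, if (1) fails, then no $g\in\mathcal G_e$ makes the solution map inner-continuous at $0$.*

**Proof.** For $x,u\in\mathbb R^n$ write $x'=(x_1,\dots,x_r)$ and $u''=(u_1,\dots,u_{j+1})$. Put $L=\mathbb R^r\times\{0\}$ and $B=Y=\{0\}$, and let $R^\lambda(x,b,y)$ mean that $x\in L$. With $D$ from (3), define
$$S_1^\lambda(x)=\{x-u:\ u\in\mathbb R^n,\ (x',u'')\in D(\lambda)\}.$$
Its graph is closed and its values are nonempty. Where $t\ne0$, its value is the image of a fixed set under an affine map depending continuously on $(\lambda,x)$. Moreover, every point of $\mathbb R^n$ is within $|t|$ of $S_1^\lambda(x)$. These two facts give inner continuity everywhere.

Up to a permutation of coordinates, $H^\lambda=D(\lambda)\times\{0\}\times\mathbb R^{n-j-1}$. It has order $j$ by Lemma 2.4 and Proposition 2.2. This proves (i) and (ii), and (iii) follows from $H^0=L\times\mathbb R^n$.

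For $g\in\mathcal G_e$, let $g^\flat\in\mathcal W$ consist of the first $j+1$ components of $g|_L$. The linear map $g\mapsto g^\flat$ is onto $\mathcal W$. Hence the maps $g$ with $g^\flat=w_s$ for some $s\in\mathbb R^{p-1}$ form a subspace of the codimension stated in (iv). For such $g$ and $s$, formula (2) and Lemma 2.4 give $\Sigma_g^{(t,ts)}=\emptyset$ for every $t\ne0$. □

This problem satisfies conditions (i)–(iii) of [8, Theorem 4.4], except that the open limit of $S_1$ is replaced by the ordinary one.

For $r\ge1$ and $j<n$, Theorems 4.4 and 4.5 determine the degree needed to stabilize all problems satisfying (i) and (ii) of Theorem 4.4. It is the least $e$ satisfying (1), which is asymptotic to $\big(r!\,p/(j+1)\big)^{1/r}$ as $p\to\infty$. For $r=0$, $j<n$ and $p\ge j+2$, the example involves $g$ only through $g(0)$. In that case no map $g$ whatever restores inner continuity.

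# 5 Particular cases

## 5.1 Intersections in general position

The following result is a counterpart of [8, Proposition 2.6(v)] in which neither map need be inner-open or convex-valued.

**Corollary 5.1** *Let $F,G:\Lambda\rightrightarrows\mathbb R^n$ be semialgebraic and of order $j$ at $\lambda_0$. Suppose that $F(\lambda_0)$ and $G(\lambda_0)$ have local dimensions at least $k$ and $l$ at all their points, where $k,l\le n$ and $r=k+l-n\ge0$. Then $\lambda\mapsto F(\lambda)\cap\varphi(G(\lambda))$ is inner-continuous at $\lambda_0$*

(i) *for a generic translation $\varphi$, if $p\le j+1$;*

(ii) *for a generic invertible affine map $\varphi$, if $p\le(j+1)(r+1)$.*

*When $r+j<n$, neither bound can be increased, even if $k=n$ and $G$ is a constant $r$-dimensional subspace.*

**Proof.** Put $H^\lambda=\{(x,x-y):x\in F(\lambda),\ y\in G(\lambda)\}$. This map has order $j$ at $\lambda_0$, and $H^{\lambda_0}$ has local dimension at least $n+r$. When $\mathrm{id}-g$ is invertible, formula (2) gives $F(\lambda)\cap\varphi(G(\lambda))$ with $\varphi=(\mathrm{id}-g)^{-1}$. Inversion of affine maps preserves genericity. So (i) and (ii) follow from Theorem 4.4 with $e=0$ and $e=1$.

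For the last statement, take $e\in\{0,1\}$ and $p=(j+1)\binom{r+e}{e}+1$. Let $F(\lambda)=D(\lambda)\times\mathbb R^{n-r-j-1}$ and $G(\lambda)=L=\mathbb R^r\times\{0\}$. For every translation when $e=0$, and for generic affine $\varphi$ when $e=1$, the plane $\varphi(L)$ is the graph of a map of degree at most $e$ over the first $r$ coordinates. The first $j+1$ components of this map equal some $w_s$. Then $F(t,ts)\cap\varphi(L)=\emptyset$ for $t\ne0$, whereas $F(0)=\mathbb R^n$. □

**Example 5.2** The three-parameter map
$$F(t,\alpha,\beta)=\{x\in\mathbb R^2:\ |tx_2-\alpha x_1-\beta|\ge t^2\}$$
is inner-continuous, has a closed graph, and equals $\mathbb R^2$ at the origin. Its intersection with each nonvertical line fails to be inner-continuous at the origin. By contrast, let $F$ be any semialgebraic map of two parameters that is inner-continuous at the origin and equals $\mathbb R^2$ there. By Corollary 5.1, its intersection with a generic line is inner-continuous at the origin.

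## 5.2 Generalized equations

Let $\Phi^\lambda:\mathbb R^n\rightrightarrows\mathbb R^n$ and consider the inclusion $v\in\Phi^\lambda(x)$. Variational inequalities have this form, with $\Phi^\lambda$ the sum of an operator and a normal cone map.

**Corollary 5.3** *Assume that $\lambda\mapsto\operatorname{gph}\Phi^\lambda$ is semialgebraic and has order $j$ at $\lambda_0$. If $p\le j+1$ or $j\ge n$, then $\lambda\mapsto(\Phi^\lambda)^{-1}(v)$ is inner-continuous at $\lambda_0$ for generic $v\in\mathbb R^n$. If $j<n$ and $p\ge j+2$, there is such a family of set-valued maps for which inner continuity fails for every $v$.*

**Proof.** Take $H^\lambda=\operatorname{gph}\Phi^\lambda$ and $r=e=0$ in Theorems 4.4 and 4.5. □

We claim no novelty for the two ends of this statement. The case $p=1$ is a routine consequence of Hardt's theorem, and the case $j\ge n$ is in the spirit of Michael's finite-dimensional selection theory [13].

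# 6 Final remark

The positive results use semialgebraicity only through (S1)–(S4) and basic properties of dimension. These hold in every o-minimal expansion of the real field [4], so the results extend to data definable in such a structure.

For $j<n$, some tameness assumption is indispensable even with one parameter. Take the problem of Theorem 4.5 with $p-1=\dim\mathcal W$. Define a continuous curve $s:(0,1]\to\mathbb R^{p-1}$ whose restriction to $[1/(k+1),1/k]$ is a Peano loop, based at $0$, filling the closed ball of radius $\sqrt k$. Then $t\mapsto(t,ts(t))$ extends to a continuous injective curve on $[0,1]$ starting at the origin.

Along this curve we obtain a one-parameter problem with closed data, and its constraint graph still has order $j$ everywhere. For each $g\in\mathcal G_e$ we have $w_{s(t)}=g^\flat$ for arbitrarily small $t>0$, and the solution set is empty at those values of $t$. Thus no $g\in\mathcal G_e$ makes its solution map inner-continuous at $t=0$.
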